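# A Short Proof that Partner Selection Promotes Cooperation under Policy Gradient

Claude

*Autonomous unpublished manuscript*

## Abstract

A self-interested learner can gain from cooperating when its action affects whom it meets next. Russell, Leung and Turrini proved that, under the Out-for-Tat rule and its reverse, policy gradient moves a sufficiently varied population towards cooperation. They also proved that the associated stochastic model has a stationary distribution. We give short, self-contained proofs of both results. A monotone coupling replaces the operator analysis of the rewards and gives the gradient for every episode length. A change of variables replaces the well-posedness theory in Wasserstein space. The stationary distributions are written down explicitly, and one identity shows that there are no others in the setting of the original proof.

## 1 Introduction

In a social dilemma, the action that is best for the group is costly to the individual, so independent learners tend to defect. Partner selection can change this. Under Out-for-Tat (OFT), a pair survives only while both members cooperate, and a defector gives up the chance to keep a good partner.

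Russell, Leung and Turrini [1] made this precise for policy-gradient learners. Their main result is that OFT and its reverse (ROFT) promote cooperation. In episodes of any length, cooperating never lowers a later expected reward (their Proposition 3.1 and Corollary 3.1). In two-round episodes, a population with enough variance converges to a more cooperative one (their Theorem 3.2). Their second headline result is the existence of a stationary distribution once noise is included (their Theorem 4.1).

**Contribution** We reprove these statements in full, keeping the numbering of [1] and using none of its lemmas. The only tools are the Cauchy–Schwarz inequality, bounded convergence and the basic theory of scalar ODEs.

| Result | Proof in [1] | Proof here |
|---|---|---|
| Proposition 3.1, Corollary 3.1 | Six lemmas on density recursions and a self-adjoint operator, with odd and even cases | One coupling and a telescoping sum |
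| Proposition 3.2, Theorems 3.1 and 3.2 | A well-posedness theorem in Wasserstein space [2], two Lipschitz lemmas, explicit characteristics and moment estimates | One change of variables and a scalar ODE |
| Theorem 4.1 | Regularisation, three lemmas, two propositions, Arzelà–Ascoli, Schauder and a weak limit | Evaluation of the coefficients at $0$ and $1$ |

The arguments also give a formula for the gradient at every episode length and a classification of the stationary distributions.

**Related Literature** *Partner selection.* McNamara et al. [3] showed by simulation that cooperation under partner choice depends on behavioural variation. The model below and its variance threshold are due to [1]. So are the scalar equation (6) and the observation that an unbounded shift would destroy the variance. Later work treats imitation on assortative networks [4]. We know of no other proof of the results of [1].

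*Renewal theory.* Lemma 3.1 is an instance of a classical fact: the age of a renewal process with decreasing failure rate increases stochastically. See Brown [5], and Kijima [6] for discrete time. Its analytic counterpart is Kaluza's sign theorem [7]. We prove it by a standard monotone coupling. Our contribution is to reduce the reward structure to this fact.

*Stationary distributions.* Boundary point masses are familiar stationary states of degenerate diffusions in population genetics [8, 9]. Our classification averages the gradient against itself. Wolfe and Plotkin [10, Section S4] use a related sum-of-squares argument for deterministic learners.

## 2 Background

We recall the game and the learning rule of [1].

### 2.1 Repeated Prisoner's Dilemma

An episode has rounds $h=0,\dots,H-1$. Let $a_h,\zeta_h\in\{0,1\}$ be the actions of the focal agent and its opponent, where $1$ means cooperation. The agent receives
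$$r_h=b\zeta_h+c(1-a_h),\qquad b>c>0 .$$
After each round, the pair stays together according to one of four rules:

- OFT: exactly when both cooperated.
- ROFT: exactly when both defected.
- Stay: always.
- Switch: never.

### 2.2 Policy Gradient

An agent with strategy $x\in[0,1]$ cooperates with probability $x$ in each round, independently of the past. Conditioning on its actions is therefore the same as prescribing them, and this is how we read conditional expectations when $x\in\{0,1\}$. With learning rate $\alpha>0$, REINFORCE changes the softmax parameter of cooperation by
$$\Delta\psi_C=\alpha\sum_{k=0}^{H-1}(a_k-x)\sum_{h=k}^{H-1}r_h . \tag{1}$$
Define the reward differences
$$\Delta r^{k,h}=\mathbb E[r_h\mid a_k=1]-\mathbb E[r_h\mid a_k=0],\qquad \Delta G=\sum_{0\le k\le h<H}\Delta r^{k,h}.$$
The mean dynamics of the policy are $\dot x=\Delta G\,v(x)$, where $v(x)=2\alpha x^2(1-x)^2$.

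## 3 Model Formulation

We first compute $\Delta G$ and then follow the population that it drives. Complete proofs are in Appendix A.

### 3.1 Setup

The population is a probability measure $\rho\in\mathcal P([0,1])$. We write $Y$ for a random strategy with law $\rho$, and $\mu_n=\mathbb E[Y^n]$. The first opponent and every replacement are independent draws from $\rho$.

An action does not affect the opponent's move in the same round, so $\Delta r^{k,k}=-c$. Under Stay and Switch it does not affect later moves either, so $\Delta G=-Hc$.

### 3.2 Opponent Cooperation & Reward Structure

Under OFT, a defection by the focal agent restarts the search for a partner, so only its current run of cooperation matters. Let $q_n$ be the probability that the opponent in round $n$ cooperates, under OFT, when the focal agent always cooperates. For $n\ge1$, put $d_n=q_n-q_{n-1}$.

**Lemma 3.1.** *We have $d_1=\operatorname{Var}(\rho)$, and $d_n\ge0$ for all $n\ge1$.*

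For OFT set $\xi=x$. For ROFT set $\xi=1-x$ and compute the $d_n$ from the law of $1-Y$, which has the same variance as $Y$.

**Proposition 3.1.** *Under OFT and ROFT, for all $x\in[0,1]$ and $h>k$,*
$$\Delta r^{k,h}(x)=b\sum_{n=h-k}^{h}d_n\,\xi^{\,n-1}\ \ge\ 0 .$$

**Corollary 3.1.** *Under OFT and ROFT,*
$$\Delta G[\rho](x)=b\sum_{n=1}^{H-1}n(H-n)\,d_n\,\xi^{\,n-1}-Hc\ \ge\ (H-1)\,b\operatorname{Var}(\rho)-Hc . \tag{2}$$
*If $\Delta G[\rho]>0$ for $H=2$, then $\Delta G[\rho]>0$ on $[0,1]$ for every $H\ge2$.*

Some variance is necessary. If all opponents have the same strategy, then $q_n$ is constant and $\Delta G=-Hc$.

### 3.3 Evolution of the Mean Dynamics

As in [1], we now take $H=2$ for OFT and ROFT, so that $\Delta G[\rho]=b\operatorname{Var}(\rho)-2c$. For Stay and Switch, $H$ is arbitrary. In each case $\Delta G$ does not depend on $x$, and the population obeys
$$\partial_t\rho+\partial_x\big(\Delta G[\rho]\,v\,\rho\big)=0 .$$
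A solution is understood in the usual weak sense. It is a weakly continuous curve in $\mathcal P([0,1])$ such that
$$\frac{d}{dt}\int\varphi\,d\rho(t)=\int\big(\partial_t\varphi+\Delta G[\rho(t)]\,v\,\partial_x\varphi\big)\,d\rho(t) \tag{3}$$
for all $\varphi\in C^1([0,\infty)\times[0,1])$.

Let $(X_s)_{s\in\mathbb R}$ be the flow of $\dot x=v(x)$ on $[0,1]$. The field $v$ is smooth, zero at the endpoints and positive between them. Hence, for $0<x<1$, the point $X_s(x)$ increases strictly from $0$ to $1$ as $s$ runs from $-\infty$ to $\infty$.

**Proposition 3.2.** *For each $\rho_0\in\mathcal P([0,1])$ there is exactly one solution with $\rho(0)=\rho_0$. It satisfies*
$$\rho(t)=(X_{K(t)})_\#\rho_0,\qquad K(t)=\int_0^t\Delta G[\rho(s)]\,ds .$$

The next two theorems apply in particular to every initial density, which is the hypothesis in [1].

**Theorem 3.1.** *Under Stay and Switch, if $\rho_0(\{1\})=0$ then $\rho(t)\rightharpoonup\delta_0$.*

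**Theorem 3.2.** *Under OFT and ROFT, suppose that $\rho_0(\{0\})=0$ and $\Delta G[\rho_0]>0$. Then $K(t)\nearrow K^*$ for some $K^*\in(0,\infty)$, and*
$$\rho(t)\rightharpoonup(X_{K^*})_\#\rho_0 .$$
*Every interior strategy becomes more cooperative, with $x<X_{K^*}(x)<1$, and the limiting variance is $2c/b$.*

## 4 Stochastic Dynamics

We now include the noise in the update, and again allow any $H$.

### 4.1 Population Evolution

Let $\Sigma_{CC}(x)$ be the variance of (1) for an agent with strategy $x$ in population $\rho$. It is a polynomial in $x$, because an episode has finitely many action histories and their probabilities are polynomials in $x$. Write $w=x(1-x)$. The diffusion model of [1] is
$$\partial_t\rho=-\partial_x(A_\rho\rho)+\tfrac12\partial_{xx}(B_\rho^2\rho),$$
where
$$A_\rho=2\alpha w^2\Delta G[\rho]+2ww'\Sigma_{CC},\qquad B_\rho^2=4w^2\Sigma_{CC}.$$

### 4.2 Stationary Distribution

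We use the weak form from the proof of Theorem 4.1 in [1]. A measure $\rho\in\mathcal P([0,1])$ is stationary if
$$\int\big(A_\rho\varphi'+\tfrac12B_\rho^2\varphi''\big)\,d\rho=0 \tag{4}$$
for all $\varphi\in C^2([0,1])$ with $\varphi'(0)=\varphi'(1)=0$.

**Theorem 4.1.** *A stationary probability measure exists for each rule and every $H$. Indeed, $(1-p)\delta_0+p\,\delta_1$ is stationary for every $p\in[0,1]$.*

One might suspect that these examples miss a more interesting solution, found in [1] by regularisation. The next result, which is not needed for existence, rules this out.

**Theorem 4.2.** *There are no other stationary probability measures when $H=2$. Under OFT, Stay and Switch, there are no others for any $H$.*

The construction in [1] uses the coefficients for $H=2$. The measure it produces is therefore one of those in Theorem 4.1.

## 5 Conclusion

Under OFT, a partner who has lasted longer is more likely to cooperate, and defecting discards that partner. This observation and its mirror image for ROFT give the sign of every future reward difference. In two-round episodes the population moves along one fixed flow, and if its variance starts above $2c/b$, it keeps advancing and the variance tends to that value. With noise, only populations of pure strategies are stationary in this setting.

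Like [1], we prove convergence under OFT and ROFT only for $H=2$. We have not revisited its short-time estimate or its regularised equation (Propositions 4.1 and 4.2 there), since neither is needed here. We also leave open the classification of stationary measures under ROFT for $H\ge3$.

## A Missing Proofs

### A.1 Conditional Rewards

**Proof of Lemma 3.1.** We have $q_0=\mu_1$ and $q_1=\mu_2+(1-\mu_1)\mu_1$, so $d_1=\operatorname{Var}(\rho)$. If $\rho=\delta_0$, every $q_n$ is zero. We may therefore assume that all moments are positive.

Let $N_n$ be the number of rounds that the opponent in round $n$ has already played with the agent. This opponent was drawn independently of its predecessors and has cooperated in all of those rounds. Given the past actions, with $N_n=j$, it thus cooperates with probability $p_j=\mu_{j+1}/\mu_j$. Cauchy–Schwarz gives $\mu_{j+1}^2\le\mu_j\mu_{j+2}$, so $p_j$ is non-decreasing.

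Hence $N$ is a Markov chain, which we realise with independent uniform variables $U_n$ on $[0,1]$:
$$N_0=0,\qquad N_{n+1}=(N_n+1)\,\mathbf 1\{U_n\le p_{N_n}\}.$$
Start a second copy one round later, at $N'_1=0$, and drive it with the same $U_n$. The update is non-decreasing in the state, so $N_n\ge N'_n$ for all $n\ge1$. Since $N'_n$ has the law of $N_{n-1}$,
$$q_n=\mathbb E[p_{N_n}]\ge\mathbb E[p_{N'_n}]=q_{n-1}.\qquad\square$$

**Proof of Proposition 3.1.** For $h>k$, the action $a_h$ is independent of $a_k$, so
$$\Delta r^{k,h}=b\big(\mathbb E[\zeta_h\mid a_k=1]-\mathbb E[\zeta_h\mid a_k=0]\big). \tag{5}$$
Under OFT, fix the focal actions and let $L\in\{0,\dots,h\}$ be the length of the run of ones ending at $a_{h-1}$. Round $h-L$ is either the first round or follows a defection, so its opponent is a fresh draw. Therefore
$$\mathbb E[\zeta_h\mid a_0,\dots,a_{h-1}]=q_L=q_0+\sum_{n=1}^{h}d_n\,a_{h-1}a_{h-2}\cdots a_{h-n}.$$
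The $n$th product contains $a_k$ exactly when $n\ge h-k$, and the product of its other factors then has mean $x^{n-1}$. This gives the formula, and Lemma 3.1 gives the sign.

Exchanging the names of the two actions turns ROFT into OFT and replaces $a,\zeta,x,Y$ by $1-a,1-\zeta,1-x,1-Y$. The difference in (5) changes sign twice, so the formula for ROFT follows. $\square$

**Proof of Corollary 3.1.** The diagonal terms $\Delta r^{k,k}$ sum to $-Hc$. In Proposition 3.1, the term $d_n\xi^{n-1}$ occurs when $n\le h<H$ and $h-n\le k<h$, that is, for $n(H-n)$ pairs. This gives the equality in (2), and keeping only $n=1$ gives the inequality. If $b\operatorname{Var}(\rho)>2c$ and $H\ge2$, the right side of (2) exceeds $(H-2)c\ge0$. $\square$

### A.2 Mean Dynamics

In this subsection $Y\sim\rho_0$ and $\Gamma(s)=\Delta G[(X_s)_\#\rho_0]$. Thus $\Gamma(s)$ equals $b\operatorname{Var}(X_s(Y))-2c$ or $-Hc$, according to the rule. It is bounded, and it is $C^1$ because $\partial_sX_s=v(X_s)$ is bounded and continuous.

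**Proof of Proposition 3.2.** The scalar problem
$$K'=\Gamma(K),\qquad K(0)=0 \tag{6}$$
has a unique global solution. By the chain rule, $(X_{K(t)})_\#\rho_0$ satisfies (3).

Conversely, take any solution $\rho(t)$ and put $K(t)=\int_0^t\Delta G[\rho(s)]\,ds$. Differentiating $X_s\circ X_r=X_{s+r}$ at $r=0$ gives $v\,\partial_xX_s=\partial_sX_s$. So for every $f\in C^1([0,1])$, the right side of (3) vanishes at $\varphi(t,x)=f(X_{-K(t)}(x))$. Hence $(X_{-K(t)})_\#\rho(t)$ is constant in time, which means $\rho(t)=(X_{K(t)})_\#\rho_0$. It follows that $K$ solves (6), and this proves uniqueness. $\square$

**Proof of Theorem 3.1.** Here $K(t)=-Hct\to-\infty$, so $X_{K(t)}(Y)\to0$ almost surely. $\square$

**Proof of Theorem 3.2.** By (6), $K''=\Gamma'(K)K'$, so
$$K'(t)=\Delta G[\rho_0]\,\exp\int_0^t\Gamma'(K(s))\,ds>0 .$$
Thus $K$ increases to some $K^*\in(0,\infty]$. If $K^*=\infty$, then $X_{K(t)}(Y)\to1$ almost surely. Its variance would tend to zero, giving $K'(t)\to-2c$, a contradiction.

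So $K^*$ is finite, and $X_{K(t)}(Y)\to X_{K^*}(Y)$ gives the weak convergence. Since $0<K^*<\infty$, we have $x<X_{K^*}(x)<1$ on $(0,1)$. Finally, $K'(t)\to\Gamma(K^*)$, and this limit is zero because $K$ is bounded. The limiting variance is therefore $2c/b$. $\square$

### A.3 Stationary Distribution

**Proof of Theorem 4.1.** For every $\rho$, both $A_\rho$ and $B_\rho^2$ are polynomials divisible by $x(1-x)$. If $\rho$ is supported on $\{0,1\}$, the integrand of (4) therefore vanishes on its support. This holds for every $\varphi\in C^2([0,1])$, with or without boundary conditions. $\square$

**Proof of Theorem 4.2.** Let $\rho$ be stationary, and write $\Delta G=\Delta G[\rho]$ and $\Sigma=\Sigma_{CC}$. In each of the stated cases, $\Delta G$ is a polynomial in $x$ that is non-decreasing on $[0,1]$. For OFT this follows from (2) and Lemma 3.1, and in the other cases it is constant.

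Next, $\Sigma>0$ on $(0,1)$. The update (1) is non-negative if the agent cooperates in every round and negative if it defects in every round, and both events have positive probability.

The integrand of (4) equals $2w\,[\alpha\,\Delta G\,w\varphi'+\Sigma\,(w\varphi')']$. Given a polynomial $g$ and $\varepsilon>0$, choose $\varphi$ with $\varphi'=gw/(w^2+\varepsilon)$, which vanishes at both endpoints. Then $w\varphi'=g\chi$, where $\chi=w^2/(w^2+\varepsilon)$, and (4) becomes
$$\int w\chi\,(\alpha g\,\Delta G+g'\Sigma)\,d\rho+\int g\,\Sigma\,w\chi'\,d\rho=0 .$$
As $\varepsilon\to0$, we have $w\chi\to w$ and $w\chi'=2w'\chi(1-\chi)\to0$, pointwise and boundedly on $[0,1]$. Hence
$$\int w\,(\alpha g\,\Delta G+g'\Sigma)\,d\rho=0 . \tag{7}$$
Take $g=\Delta G$. Both terms in (7) are then non-negative, so $w\,\Delta G=0$ holds $\rho$-almost everywhere. Now take $g=x$, which leaves $\int w\,\Sigma\,d\rho=0$. Since $w\Sigma>0$ on $(0,1)$, the measure $\rho$ is supported on $\{0,1\}$. $\square$
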